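# A Tight Iterated-Logarithm Penalty for Average Margin Regularization of Hard-Margin SVM in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average margin (AM) regularization adds a linear term to the objective of a support vector machine (SVM), and on certain distributions it improves both accuracy and robustness. We determine how far this can be turned into a distribution-free guarantee. We consider hard-margin classifiers without intercept, trained on $n$ separable points in the unit ball of $\mathbb R^d$, where each point has weight $t$ in the AM term. For fixed $d\ge6$, we prove that the worst-case expected error has exact order $\log\log(16+\min\{t,n\})/n$. Strong AM regularization thus lies strictly between ordinary SVM, which has rate $1/n$, and the worst consistent classifier, which has rate $\log n/n$. The bounds also match in their dependence on $d$ when $t\ge d$ and $n\ge2^d$. Finally, we show that the rate can deteriorate to $\log n/n$ if $t$ is an arbitrary function of the sample.

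## I. INTRODUCTION

The hard-margin SVM is determined by a few points near its decision boundary. Olfat and Aswani [1] proposed to make use of the other points by rewarding the average margin, and Wu and Yu [2] later studied a related regularizer. Proposition 1 of [1] gives a distribution on which AM-regularized hard-margin SVM beats ordinary SVM in accuracy and at most attack radii. The authors of [1] also suspect that the method behaves poorly asymptotically unless its weight vanishes.

This raises the question of what can be guaranteed on every separable distribution. Ordinary SVM has the optimal error $O(d/n)$ because deleting a point that is not a support vector changes nothing. The AM term removes this stability. General theory then places the worst-case error only somewhere between $d/n$ and $d\log(n/d)/n$.

This paper has three main results. The first is a generalization bound showing that the AM term costs at most an iterated logarithm in fixed dimension. The second is a matching lower bound, which shows that the comparison in [1] cannot be extended to all distributions, even up to a constant factor. The third concerns weights chosen from the data, as [1] permits: the regularization path can contain a classifier that is as bad as any consistent one, up to constants. For $d\ge6$ and large $n\ge2^d$, the following rates hold up to universal constants.

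| Weight $t$ | Worst-case expected error |
|---|---|
| fixed, $0\le t<1$ | $d/n$ |
| fixed, $t\ge d$ | $(d/n)\log\log\min\{t,n\}$ |
| worst function of the sample | $(d/n)\log n$ |

### A. Error Rates of Linear Classifiers

Every consistent halfspace has error $O(d\log(n/d)/n)$ with high probability [3], [4], and some consistent halfspaces attain this [5], [6]. The expected error of SVM is $O(d/n)$ [3]. Bousquet et al. [7] proved the optimal high-probability version using stable compression. Scenario optimization gives similar bounds when the objective does not depend on the sample [8]. These stability arguments do not apply to an objective built from every sample point. Sharp dimension-free bounds are known for large-margin halfspaces [9] and for SVM [10], but they degrade as the margin shrinks. Our bounds make no assumption on its size.

### B. Related Techniques

The upper bound combines subsampling in the style of Clarkson and Shor [11], a variant of the density-restoring partition from communication complexity [12], and Esseen's anti-concentration method [13]. The lower bounds exploit unsampled atoms in several blocks, as in [5], [6]. There the bad classifier can be picked freely, whereas we must force a quadratic program to return it. To do so we adapt the threshold payments of auction theory [14]. Exponentially long SVM paths were found in [15]. Our path is related to deformed products [16] and to the sawtooth expansion of the square [17].

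### C. Outline

Section II fixes the setting. Section III proves the upper bounds. Section IV constructs the worst-case distributions, and also identifies the largest possible gain over SVM.

## II. NOTATION AND SETUP

For an observation $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$, put $z=yx$ and let $\mathcal D$ be the law of $z$. We always assume that $\mathcal D$ is *separable*: some $\beta$ has $\beta^{\mathsf T}z>0$ almost surely. The error under attacks of radius $\epsilon$ is $\mathcal L(\beta,\epsilon)=\mathcal D\{z:\beta^{\mathsf T}z\le\epsilon\|\beta\|\}$, and $\mathcal L(\beta)=\mathcal L(\beta,0)$. We write $\psi(u)=\log\log(16+u)\ge1$. The letter $C$ denotes universal constants.

For an i.i.d. sample $S=(z_1,\dots,z_n)$, AM-regularized SVM minimizes
$$\lambda\|\beta\|^2+\frac1n\sum_i(1-\beta^{\mathsf T}z_i)_+-\frac\mu n\sum_i\beta^{\mathsf T}z_i. \tag{1}$$
As in Proposition 1 of [1], there is no intercept and we work in the regime where all hinge terms vanish. Let $c(S)=\sum_iz_i$, and let $\Pi_S$ be the Euclidean projection onto $P(S)=\{\beta:\beta^{\mathsf T}z_i\ge1\ \forall i\}$. The classifier is then
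$$\hat\beta_t=\Pi_S\big(t\,c(S)\big),\qquad t=\frac{\mu}{2\lambda n}. \tag{2}$$
All our results concern (2). For fixed $t$ and finitely supported $\mathcal D$, it solves (1) for every small enough $\lambda$, by exact penalization. Ordinary SVM is $\hat\beta_0$. Euclidean adversarial training with zero slack gives the same direction as $\hat\beta_0$.

The map $\Pi_S$ is 1-Lipschitz. By the KKT conditions and Carathéodory's theorem, $\Pi_S(v)-v$ is a nonnegative combination of at most $d$ linearly independent sample points whose constraints are tight. We call these points a *basis* for $v$. Every subsample $S'$ containing a basis has $\Pi_{S'}(v)=\Pi_S(v)$.

## III. GENERALIZATION BOUNDS

Points outside the basis influence (2) only through their sum. We will replace the sum over half of the sample by a short message. Such a message can certify only a small region as free of sample points, and the usual logarithmic factor is paid only inside that region. We begin with the easier case of small weights.

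### A. Weak Regularization

**Proposition 1.** *If $0\le t<1$, then $\mathbb E\mathcal L(\hat\beta_t)\le d/(n+1)$. If a unit vector separates $\mathcal D$ with margin $\gamma$, then $\mathbb E\mathcal L(\hat\beta_0,\epsilon)\le d/(n+1)$ for all $\epsilon<\gamma$.*

*Proof.* Train on $n+1$ points, and delete a point $z_i$ outside the basis. Dropping its constraint changes nothing. Dropping it from the sum then moves the solution by at most $t$. The new solution therefore has $\beta^{\mathsf T}z_i\ge1-t>0$. For $t=0$ it also has norm at most $1/\gamma$. In both statements there are thus at most $d$ leave-one-out errors, and exchangeability finishes the proof. ∎

### B. Learning from a Short Message

A sample *avoids* a set if none of its points lies in that set.

**Lemma 1.** *Let $\mathcal D$ have finite support. Let $S_1,S_2$ be i.i.d. samples with $|S_1|\ge|S_2|=m$, and let $M$ be a random variable such that $(S_2,M)$ is independent of $S_1$. Suppose that $M$ takes $\nu$ values besides a failure symbol $\perp$, and that each of them satisfies $\mathbb P(M=a\mid S_2)\le e^s/\nu$, where $s\ge0$. Let $H=\{z:\beta^{\mathsf T}z\le b\}$, where $(\beta,b)$ is a function of $(S_1,M)$. If $\ell\ge d+1$ and*
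$$\ell\ge(d+1)\log\frac{4e(s+\ell)}{d+1}, \tag{3}$$
*then*
$$\mathbb P\big(M\ne\perp,\ \mathcal D(H)\ge10\ell/m,\ S_1\text{ and }S_2\text{ avoid }H\big)\le4e^{-\ell}.$$

*Proof.* We partition each event $\{M=a\}$ with $a\neq\perp$. Start with $\Omega=\{M=a\}$. While $\mathbb P(\Omega)\ge e^{-\ell}/\nu$, choose an inclusion-maximal subset $U$ of the support such that
$$\mathbb P(S_2\text{ avoids }U\mid\Omega)\ge e^{-m\mathcal D(U)/2}.$$
Such a set exists because the empty set qualifies. Remove the piece $\Gamma=\Omega\cap\{S_2\text{ avoids }U\}$ from $\Omega$, and repeat. The process ends since $S_2$ has finitely many values. The remainders, over all $a$, have total probability at most $e^{-\ell}$.

Each piece satisfies
$$\nu^{-1}e^{-\ell}e^{-m\mathcal D(U)/2}\le\mathbb P(\Gamma)\le\nu^{-1}e^se^{-m\mathcal D(U)},$$
so $m\mathcal D(U)\le2(s+\ell)$. By maximality, every $F$ disjoint from $U$ satisfies
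$$\mathbb P(S_2\text{ avoids }F\mid\Gamma)\le e^{-m\mathcal D(F)/2}. \tag{4}$$

Condition on $\Gamma$. The sample $S_1$ keeps its law, is independent of $S_2$, and determines $H$. By (4), the probability that $\mathcal D(H\setminus U)\ge2\ell/m$ and $S_2$ avoids $H$ is at most $e^{-\ell}$.

It remains to consider the event that $S_1$ avoids some set $H\cap U$ of mass at least $8\ell/m$. Keep $m$ points of $S_1$ and draw $m$ fresh points. With probability at least $1/2$, at least $4\ell$ fresh points fall in that set. Let $X$ count how many of the $2m$ points lie in $U$. Then $\mathbb E\binom Xi\le(4(s+\ell))^i/i!$. Halfspaces have VC dimension $d+1$, so random swapping and Sauer's lemma bound the probability of the event by
$$2\cdot2^{-4\ell}\sum_{i\le d+1}\mathbb E\binom Xi\le2\cdot2^{-4\ell}\Big(\frac{4e(s+\ell)}{d+1}\Big)^{d+1}\le2e^{-\ell}.$$
Adding the three contributions proves the lemma. ∎

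### C. The Iterated-Logarithm Bound

**Theorem 1.** *Let $t\ge1$ be fixed, let $\delta\in(0,1)$, and put $\Lambda=\min\{\psi(dt),\ \log d+\psi(n)\}$. For every separable $\mathcal D$ on the unit ball, with probability at least $1-\delta$,*
$$\mathcal L(\hat\beta_t)\le C\,\frac{d\Lambda+\log(1/\delta)}n.$$

*Proof.* Put $m=\lfloor n/4\rfloor$ and $\ell=C_1(d\Lambda+\log(1/\delta))$ for a large constant $C_1$. We may assume $10\ell\le m$, since the bound is otherwise trivial. In particular, $n\ge4d$.

*Step 1: finite support.* It suffices to prove
$$\mathbb P\big(\mathcal L(\hat\beta_t)\ge10\ell/m\big)\le5\cdot4^de^{-\ell} \tag{5}$$
when $\mathcal D$ is uniform on a separable list of $n^2$ points, with repetitions allowed. Indeed, draw such a list from a general $\mathcal D$, and then draw $n$ indices with replacement. With probability at least $1/2$ the indices are distinct. Given this, they select an i.i.d. sample that is independent of the rest of the list.

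A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence a true error of at least $30\ell/m$ gives an error of at least $10\ell/m$ on the list with probability at least $1/2$. Thus (5) implies that, in general, $\mathbb P(\mathcal L(\hat\beta_t)\ge30\ell/m)\le20\cdot4^de^{-\ell}\le\delta$.

*Step 2: locating the basis.* Split $S$ into $S_1,S_2,S_3$ with $|S_2|=|S_3|=m$. Put $v=c(S_2)+c(S_3)$, and let $\mathcal G$ be the event
$$\hat\beta_t=\Pi_{S_1}\big(t\,c(S_1)+tv\big).$$
The vector $\hat\beta_t$ does not depend on the order of $S$. A random order puts a given basis in $S_1$ with probability at least $\prod_{0\le i<d}\frac{n/2-i}{n-i}\ge4^{-d}$. It therefore suffices to show
$$\mathbb P\big(\mathcal G,\ \mathcal L(\hat\beta_t)\ge10\ell/m\big)\le5e^{-\ell}. \tag{6}$$
We give two encodings of $v$, one for each term in $\Lambda$.

*Step 3: encoding by rounding.* Use orthonormal coordinates in which $c(S_3)$ has covariance $\operatorname{diag}(\sigma_j^2)$. Partition $\mathbb R^d$ into cubes of side $1/(2t\sqrt d)$. Let $M$ be the cube containing $v$ if $|v_j-\mathbb Ev_j|\le8\ell(\sigma_j+1)$ for all $j$, and let $M=\perp$ otherwise. Bernstein's inequality gives $\mathbb P(M=\perp)\le2de^{-3\ell}\le e^{-\ell}$. The number of possible cubes satisfies
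$$\nu\le\prod_j34\,\ell t\sqrt d\,(\sigma_j+1).$$

The noise from $S_3$ cancels the factors $\sigma_j+1$. Let $\varphi$ be the characteristic function of $z$, and let $z'$ be an independent copy of $z$. Since $\cos u\le1-u^2/4$ on $[-2,2]$, every $\|\xi\|\le1$ satisfies
$$|\varphi(\xi)|^m=\big(\mathbb E\cos\xi^{\mathsf T}(z-z')\big)^{m/2}\le\exp\Big(-\tfrac14\sum_j\sigma_j^2\xi_j^2\Big).$$
Put $r=d^{-1/2}$. The nonnegative function $\prod_j\big(\sin(rx_j/2)/(rx_j/2)\big)^2$ is at least $2^{-d}$ on $[-1,1]^d$. It is the Fourier transform of a density on $[-r,r]^d$ that is bounded by $r^{-d}$. Hence $c(S_3)$ falls in any given translate of one of our cubes with probability at most
$$(2/r)^d\int_{[-r,r]^d}|\varphi(\xi)|^m\,d\xi\le\prod_j\frac{12\sqrt d}{\sigma_j+1}.$$
This bounds $\mathbb P(M=a\mid S_2)$, so we may take $s=d\log(408\,\ell td)$ in Lemma 1.

Let $\tilde v$ be the center of $M$. Put $\tilde\beta=\Pi_{S_1}(t\,c(S_1)+t\tilde v)$ and $H=\{z:\tilde\beta^{\mathsf T}z\le1/2\}$. On $\mathcal G\cap\{M\ne\perp\}$ we have $\|\tilde\beta-\hat\beta_t\|\le1/4$. Thus $S$ avoids $H$, and $\mathcal D(H)\ge\mathcal L(\hat\beta_t)$. Lemma 1 gives (6), provided that (3) holds.

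*Step 4: an encoding whose length does not depend on $t$.* For $u\in\mathbb R^d$, let
$$A_u=\big\{(S_1,z):\Pi_{S_1}(t\,c(S_1)+tu)^{\mathsf T}z\le0\big\}.$$
We bound the VC dimension $V$ of this family. Fix $(S_1,z)$. For each linearly independent $I\subseteq S_1$, let $\beta_I(u)$ be the projection of $t\,c(S_1)+tu$ onto $\{\beta:\beta^{\mathsf T}z_i=1\ \forall z_i\in I\}$. This vector and its multipliers are affine in $u$.

The signs of the multipliers and of the numbers $\beta_I(u)^{\mathsf T}z_i-1$ identify a basis $I$. The sign of $\beta_I(u)^{\mathsf T}z$ then decides membership in $A_u$. In all, at most $n^{4d}$ affine functions are involved. Any $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns. Therefore $2^V\le(2Vn^{4d}+1)^d$, which gives $V\le Cd^2\log n$.

Haussler's theorem [18] states that, under any probability measure, a family of VC dimension $V$ has a subfamily of size at most $e(V+1)(2e/\xi)^V$ that approximates every member to within symmetric difference $\xi$. Apply it to the law of $(S_1,z)$ with $\xi=e^{-\ell}/n^2$. Let $M=\tilde v$ index the approximation to $A_v$. We may take
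$$s=\log\nu\le Cd^2(\ell+\log n)\log n.$$
Let $H$ be the error set of $\Pi_{S_1}(t\,c(S_1)+t\tilde v)$. The vector $v$ is independent of $S_1$, and every support point has mass at least $n^{-2}$. By Markov's inequality, except with probability $e^{-\ell}$, the error sets for $v$ and $\tilde v$ agree on the whole support. When they agree and $\mathcal G$ holds, $S$ avoids $H$ and $\mathcal D(H)=\mathcal L(\hat\beta_t)$. Again Lemma 1 gives (6), provided that (3) holds.

*Step 5: checking (3).* For the better of the two encodings,
$$\log\frac{4e(s+\ell)}{d+1}\le C+2\Lambda+\log(\ell/d).$$
Since $\ell/d\ge C_1\Lambda\ge C_1$, condition (3) holds when $C_1$ is large. ∎

By a union bound, selecting $t$ in any way from a fixed list of $G$ weights, each at least 1, adds at most $C\log G/n$ to this bound.

## IV. EXTREMAL DISTRIBUTIONS

Both lower bounds make (2) imitate a linear program. Given $\eta>0$, lift an affine function $f(p)=a^{\mathsf T}p+b$ to the vector $\bar f=(a,\eta b)$. Then
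$$\bar f^{\mathsf T}\beta=r\eta f(p)\qquad\text{for }\beta=r(\eta p,1). \tag{7}$$
Suppose that finitely many inequalities $f\ge0$ define a bounded polytope $K$ and hold strictly at a point $p^\circ$. Then the inequalities $\bar f^{\mathsf T}\beta\ge0$ define the cone $\{r(\eta p,1):r\ge0,\ p\in K\}$. Indeed, boundedness excludes nonzero solutions with last coordinate zero. A solution with negative last coordinate would produce one of these after adding a multiple of $(\eta p^\circ,1)$.

### A. A Linear Program That Finds a Missing Atom

In the next lemma, $N_i$ stands for the number of times constraint $i$ is sampled. Maximizing the total slack leads to a point that violates the first unsampled constraint.

**Lemma 2.** *Let $k$ be large and put $B=e^{k^4}$. There are affine functions $f_0,\dots,f_k$ on $\mathbb R^4$, and a polytope $K$ that is the convex hull of $k^k+8$ generating points, with the following properties.*

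1. *$K$ contains a ball of radius $1/2$ whose center $p^\circ$ has $f_i(p^\circ)\ge1$ for all $i$. The points of $K$ and the coefficient vectors of the $f_i$ have norm at most $B$.*
2. *Let $N\in\{0,\dots,k-1\}^k$ have its first zero at position $j$, and put $F_N=f_0+\sum_iN_if_i$. Some generator $p_N$ satisfies $f_j(p_N)\le-1$, $f_i(p_N)\ge0$ for $i\ne j$, and $F_N(p_N)\ge F_N(p)+1/8$ for every other generator $p$.*

*Proof.* For each $N$, let $\rho_N\in\{1,\dots,k^k\}$ be its lexicographic rank. Let $j(N)$ be the position of its first zero, or $k+1$ if there is none. With $A=8k^k$, define
$$a_i=(1,-4A^i,2A^{2i}),\qquad u_N=\rho_N\big(1,A^{-j(N)},A^{-2j(N)}\big),\qquad y_i(N)=a_i^{\mathsf T}u_N.$$
The ratio $y_i(N)/\rho_N$ depends only on $i-j(N)$. It lies in $[1-4/A,1]$ for $i<j(N)$, equals $-1$ for $i=j(N)$, and is at least 1 for $i>j(N)$.

Suppose that $N$ and $N'$ agree before position $i$ and that $N_i>N_i'$. We claim that
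$$y_i(N)\ge y_i(N')+1/2. \tag{8}$$
Note that $\rho_N\ge\rho_{N'}+1$. If the common prefix contains a zero, the two ratios coincide and are at least 1, which gives (8). Otherwise $j(N)>i$ and $j(N')\ge i$. Then $y_i(N)\ge\rho_N-1/2$ and $y_i(N')\le\rho_{N'}$, which again gives (8).

For a prefix $\pi$ of length $i-1$ and $1\le q<k$, set
$$\theta_{\pi,q}=\tfrac14+\max\{y_i(N):N_{<i}=\pi,\ N_i<q\}.$$
By (8), a vector $N$ with prefix $\pi$ has $y_i(N)\le\theta_{\pi,q}-1/4$ if $N_i<q$, and $y_i(N)\ge\theta_{\pi,q}+1/4$ otherwise. The number $Y=2k^kA^{2k}+1$ bounds all $|y_i(N)|$ and $|\theta_{\pi,q}|$. Put $w_i=(33kY)^{k-i}$ and
$$g_N=\sum_iw_i\sum_{q=1}^{N_i}\big(y_i(N)-\theta_{N_{<i},q}\big),\qquad p_N=(u_N,g_N).$$
Define $f_i(u,g)=w_ia_i^{\mathsf T}u$ for $i\ge1$, and $f_0(u,g)=G+1-g$, where $G\ge\max_Ng_N$ is chosen below. The sign conditions in property 2 hold.

We have $F_N(p_{N'})=G+1+\sum_lw_lE_l(N')$, where
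$$E_l(N')=(N_l-N_l')\,y_l(N')+\sum_{q=1}^{N_l'}\theta_{N'_{<l},q},\qquad|E_l(N')|\le2kY.$$
Let $i$ be the first position where $N'$ and $N$ differ. For $l<i$ we have $E_l(N')=E_l(N)$. At position $i$,
$$E_i(N)-E_i(N')=\sum_{\min(N_i,N_i')<q\le\max(N_i,N_i')}\big|\theta_{N_{<i},q}-y_i(N')\big|\ge\tfrac14.$$
The later positions contribute at most $4kY\sum_{l>i}w_l\le w_i/8$ in absolute value. Hence $F_N(p_N)-F_N(p_{N'})\ge1/8$.

Finally, let $p^\circ=(1,0,0,G)$, and add the eight generators obtained by changing one coordinate of $p^\circ$ by $\pm1$. All numbers defined before $G$ have magnitude at most $\exp(O(k^3\log k))$. Some $G$ of this size therefore makes the new generators worse than $p_N$ by at least 1 under $F_N$, for every $N$. Property 1 follows for large $k$. ∎

### B. The Matching Lower Bound

**Theorem 2.** *Let $n\ge d\ge6$ and $T\ge0$. There is a finitely supported separable $\mathcal D$ on the unit ball such that*
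$$\mathbb E\inf_{t\ge T}\mathcal L(\hat\beta_t)\ge\frac d{Cn}\,\psi\big(\min\{T,n/d\}\big).$$

*Proof.* Suppose first that $\min\{T,n/d\}$ is below a large constant. Give mass $1/n$ to each of $d-1$ coordinate vectors, and the remaining mass to the last one. Unsampled vectors receive score zero, so the expected error is at least $(d-1)/(4n)$.

Otherwise, apply Lemma 2 with $k=\lfloor(\log\min\{T,n/d\})^{1/5}\rfloor$. Since $k$ is large, both $T$ and $n/d$ exceed $B^{46}$. The polytope $K$ has at most $W=(k^k+8)^4$ facets, and $W^5\le B$. Describe each facet by an affine function with unit gradient that is nonnegative on $K$. It is at most $2B$ on $K$ and at least $1/2$ at $p^\circ$.

*The distribution.* Set $\eta=B^{-6}$. One block consists of the following atoms in the unit ball of $\mathbb R^5$:

- $\bar f_0/(2B)$, with mass $1/n$;
- $\bar f_i/(2B)$ for $1\le i\le k$, each with mass $(\log k)/n$;
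- $\eta\bar f/(2B)$ for each facet function $f$, each with mass $W/n$.

A block has mass at most $2W^2/n$. Place $b=\lfloor(d-1)/5\rfloor$ blocks on disjoint coordinates, and put the remaining mass on the last coordinate vector. Within a block, $\beta^\circ=4B\eta^{-2}(\eta p^\circ,1)$ gives every atom score at least 1, and $\|\beta^\circ\|\le B^{14}$. So $\mathcal D$ is separable. The projection (2) splits over the blocks, and we now study one of them.

Let $N_i$ count the occurrences of the atom for $f_i$. Call the block *good* if:

- $N_0=1$;
- $N=(N_1,\dots,N_k)$ has all entries below $k$ and at least one zero;
- every facet atom occurs, with at most $W^3$ such occurrences in total.

The counts are within total variation $4W^4/n$ of independent Poisson variables. A block is therefore good with probability $e^{-1}(1-e^{-1})-o(1)\ge1/5$ for large $k$. We show that in a good block, the unsampled atom $z=\bar f_{j(N)}/(2B)$ is misclassified for all $t\ge T$. This gives the lower bound $b\log k/(5n)$, which proves the theorem.

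*The limiting classifier.* Let $c$ be the sum of the sample points in the block, so $\|c\|\le B$. The vectors with nonnegative score on these points form the cone
$$\mathcal C=\{r(\eta p,1):r\ge0,\ p\in K'\},$$
where $K'$ is $K$ intersected with the sampled constraints $f_i\ge0$. It contains $p_N$. By (7), $c^{\mathsf T}\beta=r\eta F(p)/(2B)$ for an affine function $F$ with $|F-F_N|\le2\eta B^2$ on $K$.

Let $\beta_\infty=r(\eta p,1)$ be the projection of $c$ onto $\mathcal C$. It is nonzero because $F_N(p_N)\ge F_N(p^\circ)\ge1$. Its direction maximizes $c^{\mathsf T}\beta/\|\beta\|$ on $\mathcal C$, and its norm equals that maximum. Hence $p$ maximizes $F(p)/\sqrt{1+\eta^2\|p\|^2}$ over $K'$. Since $|F_N|\le B^3$ on $K$, this function is within $3\eta B^2$ of $F_N$. Consequently,
$$r\ge\frac\eta{4B},\qquad F_N(p)\ge F_N(p_N)-6\eta B^2.$$
Write $p$ as a convex combination of generators. By Lemma 2, those other than $p_N$ have total weight at most $48B^{-4}$. Since $|f_{j(N)}|\le2B^2$ on $K$, we get $f_{j(N)}(p)\le-1/2$. Therefore
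$$\beta_\infty^{\mathsf T}z\le-\frac{\eta^2}{16B^2}\le-B^{-15}.$$

*Finite weights.* Within the block, $\hat\beta_t/t$ is the projection of $c$ onto $P(S)/t$. This set lies in $\mathcal C$ and contains $\beta_\infty+\beta^\circ/t$. For $t\ge B^{46}$, the projection inequality for $\mathcal C$ gives
$$\|\hat\beta_t/t-\beta_\infty\|^2\le\|\hat\beta_t/t-c\|^2-\|\beta_\infty-c\|^2\le\frac{2B^{15}}t+\frac{B^{28}}{t^2}<B^{-30}.$$
Thus $\hat\beta_t^{\mathsf T}z<0$. ∎

**Corollary 1.** *Let $d\ge6$ and $t\ge d$. Suppose either that $n\ge2^d$, or that $n\ge d^2$ and $t\le n^{10}$. Then, up to universal constants,*
$$\sup_{\mathcal D}\mathbb E\mathcal L(\hat\beta_t)\asymp\frac dn\,\psi(\min\{t,n\}).$$
*With constants depending on $d$, the same holds for all $t\ge0$ and $n\ge d\ge6$.*

*Proof.* Integrate the tail bound of Theorem 1 and compare it with Theorem 2. Under either hypothesis, $n/d\ge\sqrt n$ and $dt\le t^2$. Under the first, also $\log d\le C\psi(n)$. For fixed $d$, factors of $d$ inside $\psi$ affect only constants, and Proposition 1 covers $t<1$. ∎

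Since $\mathcal L(\beta,\epsilon)\ge\mathcal L(\beta)$, Theorem 2 also bounds the adversarial error. By Proposition 1, the same separation from SVM holds at every attack radius below the margin of $\mathcal D$.

### C. Weights Chosen from the Sample

Theorem 1 cannot be made uniform in $t$. The following bound matches the general one for consistent halfspaces [4].

**Theorem 3.** *Let $d\ge3$, and let $n\ge d^2$ exceed a universal constant. There is a finitely supported separable $\mathcal D$ on the unit ball such that, with probability at least $1/2$, some $t>0$ has $\mathcal L(\hat\beta_t)\ge d\log n/(Cn)$.*

*Proof.* Let $b=\lfloor(d-1)/2\rfloor$, and choose an odd $k\in[n^{1/4}/2,n^{1/4}]$. Let $\Delta\subset\mathbb R^3$ be the set of vectors $\mathbb E(J/k,\ J\bmod2,\ J^2/k^2)$, where $J$ ranges over random variables on $\{0,\dots,k\}$. This is a full-dimensional polytope with at most $2k$ facets. On $\Delta$,
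$$Q(u,u',v):=v-u^2-\frac{u'-u'^2}{k^2}=\frac{\operatorname{Var}J-\operatorname{Var}(J\bmod2)}{k^2}\ge0.$$
To see this, write each variance using two independent copies of $J$. The same argument shows that equality holds exactly when $J$ is supported on two adjacent integers. In that case $u$ determines $u'$ and $v$.

*The linear program.* Fix $u_{b+1}=1/2$. Let $K$ consist of the points $p=(u_i,v_i)_{i\le b}$ with $(u_i,u_{i+1},v_i)\in\Delta$ for every $i$, and write $J_i$ for the corresponding variables. Uniform $J_i$ give a point $p^\circ$ at which all these facet inequalities are strict. The function
$$g(p)=u_1^2+\sum_{i=1}^bk^{-2(i-1)}Q(u_i,u_{i+1},v_i)$$
is affine, because the squares telescope.

Given $j_1,\dots,j_b\in\{0,\dots,k-1\}$, construct $p^*\in K$ backwards from $i=b$, by letting $J_i\in\{j_i,j_i+1\}$ be odd with probability $u_{i+1}$. Inductively, every $u_i^*$ lies in $(0,1)$. Put $h(p)=2u_1$. Up to a constant, $g-u_1^*h$ equals $(u_1-u_1^*)^2$ plus the weighted sum of the $Q$ terms. Hence $p^*$ is its unique minimizer on $K$.

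For $i\le b$ and $0\le j<k$, define the affine *probe*
$$f_{ij}(p)=\mathbb E(J_i-j)(J_i-j-1)-\varepsilon_0.$$
Choose $\varepsilon_0>0$ so small that every probe is positive at $p^\circ$, and that at each $p^*$ the probes with $j\neq j_i$ are positive. The probes with $j=j_i$ equal $-\varepsilon_0$ there.

*The distribution.* Let $\zeta=(0,\dots,0,1)-\bar g$. For a large $R$, use these atoms in $\mathbb R^{2b+1}$:

- $R\bar f_{ij}$ for each probe, with mass $(\log k)/(2n)$;
- $\zeta$, and $R\bar f$ for each facet inequality, each with mass $(\log n)/n$;
- $R^2\bar h$, with the remaining mass, which is $1-o(1)$.

For small $\eta$, the vector $(\eta p^\circ,1)$ separates them. With probability $1-o(1)$, all atoms other than probes occur. Each probe is missed with probability at least $k^{-2/3}$. By negative association of multinomial counts, every $i$ has an unsampled probe $f_{ij_i}$, except with probability $be^{-k^{1/3}}=o(1)$. Fix such a sample, with its point $p^*$. Let $K'\ni p^*$ be $K$ intersected with the sampled probe constraints.

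*The weight.* Take $t=u_1^*/(R^2N_h)$, where $N_h$ counts the atom $R^2\bar h$. As $R\to\infty$, we have $t\,c(S)\to u_1^*\bar h$. By strict feasibility of $p^\circ$, the sets $P(S)$ increase to a dense subset of
$$\{r(\eta p,1):p\in K',\ r(1-\eta g(p))\ge1\}.$$
Thus $\hat\beta_t$ tends to the minimizer over this set of
$$\tfrac12r^2(1+\eta^2\|p\|^2)-r\eta u_1^*h(p).$$
For small $\eta$ this expression increases with $r$, so $r=1/(1-\eta g(p))$. Its value is then $\frac12+\eta\,(g-u_1^*h)(p)+O(\eta^2)$, uniformly on $K$. The minimizing $p$ therefore tends to $p^*$ as $\eta\to0$.

There are finitely many possible count vectors. We can thus fix $\eta$, and then $R$, so that all $b$ chosen probes are misclassified for every sample of the above kind. The error is at least $b\log k/(2n)$. Finally, multiply all atoms by a small $\alpha$ to put them in the unit ball, and divide $t$ by $\alpha^2$. This leaves the predictions unchanged. ∎

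### D. The Largest Possible Gain

By Proposition 1, no method improves on the expected error of SVM by more than $d/(n+1)$. Reweighting the example of [1] attains this order.

**Proposition 2.** *For $d\ge2$ and $n/d\to\infty$, there are separable distributions with $\mathbb E\mathcal L(\hat\beta_0)\ge d/(Cn)$ and $\mathbb E\sup_{t\ge1}\mathcal L(\hat\beta_t)=o(d/n)$.*

*Proof.* In each of $\lfloor d/2\rfloor$ coordinate planes, give mass $1/n$ to each of $(0.1,\pm0.2)$. Divide the remaining mass equally among the points $(1,0)$ of these planes. With probability bounded away from zero, exactly one of the two rare atoms in a plane occurs. SVM then returns $(2,\pm4)$ in that plane and misclassifies the other.

If $(1,0)$ occurs at least ten more times than the two rare atoms together, then $t\,c(S)$ gives all three atoms score at least 1. In that case $\hat\beta_t$ makes no error in the plane. This event has probability $1-o(1)$, so the rare atoms contribute $o(d/n)$. Unsampled atoms $(1,0)$ contribute $e^{-\Omega(n/d)}=o(d/n)$. ∎

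## V. CONCLUSION

For hard-margin classifiers without intercept in fixed dimension $d\ge6$, we have determined both extremes of the comparison between AM regularization and SVM. The largest gain in expected error has order $1/n$. The largest loss at a fixed weight has order $\log\log n/n$, and unrestricted selection of the weight can raise it to $\log n/n$. On the unit ball, keeping $\mu<2\lambda n$ preserves the guarantee of SVM. Our lower bounds use distributions that depend on $n$ and involve large constants, so they limit what can be proved and do not predict typical performance.

Two questions remain. Outside the range of Corollary 1, our bounds can differ by a factor of order at most $\log d$, and we do not know the exact dependence on the dimension there. We have also not treated solutions of (1) with positive slack, or classifiers with an unpenalized intercept.
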